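# Gradient Flow Creates the Bottleneck: Quantized Limits of Infinitely Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bottleneck structure of deep networks has mostly been derived for minimizers of the parameter norm. We show that training itself produces it, with neither leak nor weight decay. We consider networks made of any finite number of nonlinear blocks joined by infinitely deep linear residual stages, trained by gradient flow on the cross-entropy. For any data, and any initialization from which the loss drops below $\log 2$, the effective depth $\tilde L$ grows like $\log\log t$ and the rescaled weights $W_p/\tilde L$ converge. The limit is quantized: in each stage it consists of symmetric matrices with a common rational spectrum, taken from a finite list, and with a rank bounded independently of the width. With one stage between a nonlinear encoder and decoder, these matrices are orthogonal projections of some rank $k$. The rescaled Hamiltonian then tends to $k$, and the learned function collapses onto functions that factor through $\mathbb R^k$. The proof compares the cost of amplifying a representation with the speed at which training amplifies it, using resolution of singularities.

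## 1 Introduction

Trained deep networks tend to pass their inputs through a few dimensions, even when every layer is wide. A theory of this effect has to explain why low-dimensional features are advantageous, and why training finds them. The first question is much better understood than the second.

In a deep fully-connected network, each dimension carried through a layer costs one unit of squared parameter norm. Minimal norm networks therefore develop a Bottleneck, in which most weight matrices have $k$ singular values near one and the others near zero [13, 14]. Related biases hold for global margin maximizers [26] and for minimal norm ResNets with penalized embeddings [6].

Jacot and Kaiser [15] gave a mechanical account of this structure for Leaky ResNets. They describe critical points of the regularized loss as Hamiltonian trajectories whose potential energy, the cost of identity, measures dimension. They also noticed that a plain ResNet with outputs of size $e^{\tilde L}$ is a Leaky ResNet of effective depth $\tilde L$, and suggested that the cross-entropy slowly deepens a ResNet during training. This raises the possibility that the Bottleneck needs no leak and no regularization. Their analysis cannot decide this, because a network in training is not a critical point.

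The theory of implicit bias does not decide it either. Convergence in direction is known for linear models [25], homogeneous networks [17, 21], and nearly homogeneous ones, including ResNets of finite depth [8]. These results rest on Euler's identity for a finite degree of homogeneity. The output of an infinitely deep ResNet is exponential in its weights and has no such degree.

Low-rank results for the dynamics concern finitely many linear layers [11, 16, 19] or small initializations [1, 20]. At infinite depth, the flow of linear networks has been described in [9, 22]. The convergence results [2, 23] for nonlinear ResNets concern regimes in which the weights stay bounded.

In this paper we determine the structure of the weights as they diverge. We allow arbitrary data, arbitrary widths and any finite number of nonlinear blocks, and we assume neither balancedness nor convergence. The infinitely deep parts of the network are linear, so we do not cover a ReLU acting at a continuum of depths.

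We borrow the smoothed margin from [21] and the comparison of volume with norm from [14]. Finite lists of asymptotic critical values appear in the proof of the gradient conjecture [18], and rational spectra appear in the theory of moment maps [24]. Watanabe [27] brought resolution of singularities to learning theory, for a different purpose.

## 2 Split ResNets

A *stage* is a linear NeuralODE
$$\partial_p\alpha_p=W_{j,p}\,\alpha_p,\qquad p\in[0,1],$$
with weights $W_j\in L^2([0,1];\mathbb R^{w\times w})$. We write $M_{j,p\to q}$ for its flow, and $M_j=M_{j,0\to1}$. A **Split ResNet** alternates $J$ stages with nonlinear *blocks* $\phi_j=\phi_j(\theta,\cdot)$, which depend on finitely many parameters $\theta$:
$$f=\phi_J\circ M_J\circ\phi_{J-1}\circ\cdots\circ M_1\circ\phi_0 .$$
The parameters are $\Theta=(\theta,W)$, with $\|W\|^2=\sum_j\int_0^1\|W_{j,p}\|_F^2\,dp$ and $\|\Theta\|^2=|\theta|^2+\|W\|^2$.

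Given $N$ samples $(x_i,y_i)$ in $d_{out}\ge2$ classes, the margins and the loss are
$$m_{iy}=f_{y_i}(x_i)-f_y(x_i)\quad(y\ne y_i),\qquad \mathcal L=\sum_i\log\Big(1+\sum_{y\ne y_i}e^{-m_{iy}}\Big).$$
A *gradient flow* is a locally absolutely continuous curve $(\Theta(t))_{t\ge0}$ with $\dot\Theta=-\nabla\mathcal L$ for almost every $t$. The gradient is computed by the chain rule from any Clarke subgradients of the margins, viewed as functions of $(\theta,M_1,\dots,M_J)$. We make two assumptions throughout.

**Blocks:** Each $\phi_j$ is semi-algebraic and locally Lipschitz, jointly in its parameters and its input. The last block is positively homogeneous in its input. This allows ReLU layers, skip connections, convolutions and max-pooling. Before the last stage it also allows biases and layer normalization with a positive offset.

**Fitting:** $\mathcal L(t_0)<\log2$ at some time $t_0$. This is the usual starting point of margin analyses [17, 21].

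All asymptotics are for $t\to\infty$, with constants that may depend on the trajectory.

*Remark.* A ReLU layer is linear on non-negative activations, which is the regime that [15] identifies inside the Bottleneck. A Split ResNet keeps such linear regions continuous and allows any finite number of nonlinear events between them. The inner blocks $\phi_j(a)=a+V_j\,\mathrm{ReLU}(a)$ give a ReLU ResNet in which the fixed leak is replaced by trainable flows.

### 2.1 Effective Depth

Let $\gamma=-\log(e^{\mathcal L}-1)$. For $t\ge t_0$ this number is positive and lies within $N\log d_{out}$ of the smallest margin. We define the *effective depth* as
$$\tilde L=\log\gamma .$$
For $J=1$, the rescaled activations $\bar\alpha_p=e^{-p\tilde L}\alpha_p$ satisfy $\partial_p\bar\alpha_p=-\tilde L\bar\alpha_p+W_p\bar\alpha_p$. So $f/\gamma$, whose smallest margin is close to one, is computed by a Leaky ResNet of depth $\tilde L$ with the same weights.

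**Proposition 1.** *We have $\tilde L=\log\log t+o(1)$, $\|\Theta\|=O(\tilde L)$ and $\tilde L=O(\|\Theta\|)$.*

### 2.2 Dimension as a Price and as a Speed

Up to a change of time, training is gradient ascent on $\tilde L$. Write $g=\|\nabla\tilde L\|$, and let $\xi_j$ be the gradient of $\tilde L$ with respect to $M_j$. The gradient with respect to $W_{j,p}$ is
$$G_{j,p}=M_{j,p\to1}^T\,\xi_j\,M_{j,0\to p}^T .$$
Three elementary facts, checked in Appendix A.2, drive the analysis.

**Isospectrality:** Within a stage, all the $G_{j,p}$ are similar to $\xi_jM_j^T$. Their eigenvalues $z=(z_{j,n})\in\mathbb C^{J\times w}$ do not depend on $p$, and $g\ge|z|$.

**Unit trace:** In the last stage, $1\le\operatorname{Tr}G_{J,p}\le1+O(1/\gamma)$.

**Volume:** Let $\Lambda_{j,1}\ge\dots\ge\Lambda_{j,w}$ be the logarithms of the singular values of $M_j$. Let $\lambda(X)$ list the eigenvalues of $(X+X^T)/2$ in decreasing order. For any $\mu\in\mathbb R^{J\times w}$, with $\mu_j^\downarrow$ the decreasing rearrangement of $\mu_j$,
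$$\langle\mu,\Lambda\rangle\le\sum_j\int_0^1\langle\mu_j^\downarrow,\lambda(W_{j,p})\rangle\,dp\le|\mu|\,\|W\|.\tag{1}$$

To see how these combine, take $J=1$ and suppose that $k$ eigenvalues of the gradient are not negligible. They sum to about one, so $g\gtrsim1/\sqrt k$. The next unit of effective depth then costs at most a distance $\sqrt k$ in parameter space.

But $k$ eigenvalues can only matter if $k$ directions have already been amplified by about $e^{\tilde L}$. By (1), this has cost at least $\sqrt k\,\tilde L$, which is the cost of identity of [15] at work. So the squared marginal price of depth is at most the integer part of its squared average price. The average price must fall until its square reaches an integer.

With several stages, the nonlinear blocks can merge and separate directions, and the integers are replaced by another finite list.

**Proposition 2.** *There is a finite set $\mathcal M\subset\mathbb Q^{J\times w}$, depending only on the blocks and the data, with the following property. Along any trajectory there is a constant $C_0$ such that, at almost every large time with $g\le\tilde L$, some $\mu\in\mathcal M$ and some ordering of the eigenvalues within each stage satisfy*
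$$\tilde L\le\langle\mu,\Lambda\rangle+C_0\log\tilde L,\tag{2}$$
$$g^2\ge|\mu|^2+|z-\mu|^2-C_0\tilde L^{-2}.\tag{3}$$
*For $J=1$ one can take for $\mathcal M$ the vectors $(\frac1k,\dots,\frac1k,0,\dots,0)$ with $k$ non-zero entries, $1\le k\le w$.*

*Proof for $J=1$.* The size of the encoder's outputs and the Lipschitz constant of the decoder are polynomially bounded in $|\theta|=O(\tilde L)$. Hence $\|\xi_1\|\le\tilde L^{O(1)}e^{-\tilde L}$.

Order the eigenvalues by decreasing modulus, and let $k$ be the number with $|z_n|\ge\tilde L^{-2}$. The unit trace gives $k\ge1$ at large times. Weyl's inequality gives
$$\tilde L^{-2k}\le\prod_{n\le k}|z_n|\le\|\xi_1\|^k\,e^{\Lambda_1+\dots+\Lambda_k}.$$
Taking logarithms yields (2) for $\mu=(\frac1k,\dots,\frac1k,0,\dots,0)$.

The unit trace also gives $\langle\operatorname{Re}z,\mu\rangle\ge|\mu|^2-w\tilde L^{-2}$. Then (3) follows from
$$g^2\ge|z|^2=|z-\mu|^2+2\langle\operatorname{Re}z,\mu\rangle-|\mu|^2.\tag{4}$$
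$\square$

The general case is proved in Appendix A.3.

## 3 Bottleneck Structure along Gradient Flow

We can now state the main result. Set $\varepsilon=\sqrt{\log\tilde L/\tilde L}$.

**Theorem 3.** *For every gradient flow satisfying the two assumptions, there are non-zero weights $\bar W$ and a vector $\mu\in\mathcal M$ such that the following hold.*

1. *(Convergence.) We have $\|W/\tilde L-\bar W\|=O(\varepsilon)$, $|\theta|/\tilde L=O(\varepsilon)$ and $\|W\|=\|\bar W\|\tilde L+O(\log\tilde L)$.*
2. *(Quantization.) For every $j$ and almost every $p$, the matrix $\bar W_{j,p}$ is symmetric, with the rational eigenvalues $\mu_{j,1}/|\mu|^2,\dots,\mu_{j,w}/|\mu|^2$.*
3. *(Bottleneck.) Its rank $k_j$ is at most $N$. If the last block is linear, then $k_J\le d_{out}-1$. If $\phi_j,\dots,\phi_J$ are positively homogeneous in their inputs, then $\operatorname{Tr}\bar W_{j,p}=\|\bar W\|^2$.*
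4. *(Alignment.) With the trajectory parametrized by its effective depth $\tau$,*
$$\int_{\tilde L(t_0)}^{\tilde L}\Big\|\frac{-\nabla\mathcal L}{\|\nabla\mathcal L\|}-\frac{(0,\bar W)}{\|\bar W\|}\Big\|^2d\tau=O(\log\tilde L).$$

The initialization selects an entry of a finite list, together with the eigenvectors in each layer. It has no other influence on the limit.

The last item connects training to representation geodesics. These are critical points of the regularized loss, where $-\nabla\mathcal L$ is a positive multiple of $\Theta$. For any fixed tolerance on the angle, gradient flow satisfies this condition at all effective depths up to $\tilde L$, apart from a set of measure $O(\log\tilde L)$.

### 3.1 One Stage: an Integer Dimension

With a single stage between a nonlinear encoder and a nonlinear decoder, we recover the integer dimension predicted in [15]. For a linear stage, the Hamiltonian of [15] can be written in terms of the weights as
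$$\mathcal H_p=\frac1{2\tilde L}\|W_p\|_F^2-\operatorname{Tr}W_p.$$
We use this formula as its definition away from geodesics.

**Theorem 4.** *Let $J=1$. There is an integer $1\le k\le\min\{N,w\}$, and there are orthogonal projections $P_p$ of rank $k$, such that*
$$\|W/\tilde L-P\|=O(\varepsilon),\qquad \frac{\|W\|^2}{\tilde L}=k\tilde L+O(\log\tilde L),\qquad\int_0^1\Big|-\frac{2}{\tilde L}\mathcal H_p-k\Big|\,dp=O(\varepsilon).$$
*Let $f^{(k)}$ be obtained from $f$ by keeping only the $k$ largest singular values of $M_1$, so that it factors through $\mathbb R^k$. On any compact set $\Omega$ of inputs,*
$$\frac1\gamma\sup_{x\in\Omega}|f(x)-f^{(k)}(x)|\le(\log t)^{-\frac1{k+1}+o(1)}.$$

The last bound holds on test inputs as well as training inputs. Although the effective depth is only doubly logarithmic, the function collapses at a power of $\log t$, which is the familiar timescale of margin maximization [25]. If the same trajectory is followed at unit speed, as in normalized gradient flow, then $\tilde L$ grows linearly in time.

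### 3.2 Separation of Timescales

Weights of size $\tilde L$ could turn a representation at a speed of order $\tilde L$. After training, this happens only in a vanishing fraction of the layers.

**Proposition 5.** *In every stage, and uniformly over all non-zero inputs to that stage, the direction $u_p=\alpha_p/|\alpha_p|$ satisfies $\int_0^1|\partial_pu_p|^2dp=o(\tilde L^2)$. If $J=1$, every training sample also satisfies*
$$\int_0^1|u_p-P_pu_p|^2dp=O(\varepsilon),\qquad\int_0^1\frac{|\partial_p\bar\alpha_p|^2}{|\bar\alpha_p|^2}\,dp=O(\varepsilon\tilde L^2).$$

Here slow means $o(\tilde L)$, which is weaker than the speed of order one discussed in [15]. On the other hand, no bound on the momenta or on the length of the representation path is assumed.

### 3.3 Two Examples

Gradient flow need not select the smallest possible dimension. With several stages, the limits need not be multiples of projections.

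**Proposition 6.** *Starting from $W=0$, the following occur.*

1. *For every $d_{out}\ge3$, there is a task with $J=1$ and a linear decoder for which $k=d_{out}-1$, although weights with $\|W\|^2\sim2\tilde L^2$ reach the same loss.*
2. *There is a task with $J=2$ and ReLU blocks for which*
$$\bar W_{1,p}=\operatorname{diag}\big(\tfrac13,\tfrac13,\tfrac12\big),\qquad\bar W_{2,p}=\operatorname{diag}\big(\tfrac23,\tfrac12,0\big).$$

In the second example the rank drops from three to two, and the narrower stage receives more weight. This is a general rule for homogeneous blocks. By Theorem 3 all stages then have the same trace, so $\|\bar W_j\|^2$ is inversely proportional to the effective dimension $(\operatorname{Tr}\bar W_{j,p})^2/\|\bar W_{j,p}\|_F^2$.

## 4 Conclusion

Gradient flow on the cross-entropy gives a Split ResNet an effective depth of $\log\log t$ and drives it to a Bottleneck with a quantized spectrum. The cause is that the dimension of a representation determines both what its amplification has cost and how fast it can proceed.

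The case of a ReLU at every depth of a continuous ResNet remains open. The gradient is then no longer isospectral, and our constants are not uniform in $J$, so that case does not follow by taking a limit. We also do not determine which element of $\mathcal M$ a random initialization selects.

## A Proofs

Throughout the appendix we write $\tau$ for $\tilde L$.

### A.1 Tools

We use the following published results.

**Polynomial growth** [5, §2.6]. A semi-algebraic function of one variable grows at most polynomially at infinity. Hence the size and the Lipschitz constant of a block or a margin on a ball of radius $R$ are bounded by a polynomial in $R$. By homogeneity, the global Lipschitz constant of $\phi_J(\theta,\cdot)$ is polynomially bounded in $|\theta|$.

**Chain rule** [7, 10]. Let $m$ be semi-algebraic and locally Lipschitz on a Euclidean space. Along any absolutely continuous curve $x(r)$, for almost every $r$,
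$$\tfrac{d}{dr}m(x(r))=\langle\xi,x'(r)\rangle\quad\text{for all Clarke subgradients }\xi\in\partial m(x(r)).\tag{5}$$
Moreover, the space has a finite semi-algebraic partition such that (5) holds at *every* $r$ for any $C^1$ curve contained in one part. This is the projection formula of [7]. By intersecting partitions, we obtain one that works for all the margins.

**Resolution of singularities** [12], [4, Theorem 4.4]. Consider finitely many non-zero polynomials $Q$ on $\mathbb R^d$ and a compact set $Z\subset\mathbb R^d$. There are finitely many maps $\pi$ into $\mathbb R^d$, each analytic near $[-1,1]^d$, such that the sets $\pi((-1,1)^d)$ cover $Z$, and each $Q\circ\pi$ is a monomial times an analytic function with no zero on $[-1,1]^d$. To obtain this form, apply the cited theorem to the product of the polynomials and use compactness. A factor of a monomial times a unit is locally again of that form.

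**Matrix inequalities** [3]. Let $X$ be a $w\times w$ matrix with eigenvalues $|z_1|\ge\dots\ge|z_w|$ and singular values $s_1\ge\dots\ge s_w$.

- (Schur) $\sum_n|z_n|^2\le\|X\|_F^2$.
- (Weyl) $\prod_{n\le k}|z_n|\le\prod_{n\le k}s_n$ for every $k$.
- (Ostrowski–Elsner) The eigenvalues of $X$ and $Y$ can be matched to within $C_w(\|X\|+\|Y\|)^{1-1/w}\|X-Y\|^{1/w}$.
- (Hoffman–Wielandt) $|\lambda(X)-\lambda(Y)|\le\|X-Y\|_F$.

### A.2 Gradient and Effective Depth

The map $W_j\mapsto M_j$ is continuously differentiable, with
$$\delta M_j=\int_0^1M_{j,p\to1}\,\delta W_{j,p}\,M_{j,0\to p}\,dp.$$
This gives the formula for $G_{j,p}$. Together with (5), it shows that the loss is non-increasing, so $\gamma\ge\gamma(t_0)>0$ for $t\ge t_0$.

**Margins.** Expanding the product $e^{\mathcal L}$ gives $e^{-\gamma}=\sum_Se^{-m_S}$. Here $S$ ranges over the non-empty sets of pairs $(i,y)$, $y\neq y_i$, with distinct $i$, and $m_S=\sum_{(i,y)\in S}m_{iy}$. In particular every margin is at least $\gamma$.

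The numbers $e^{\gamma-m_S}$ form a probability distribution on fewer than $d_{out}^N$ sets. Put
$$q_{iy}=\frac{\partial\gamma}{\partial m_{iy}}=\sum_{S\ni(i,y)}e^{\gamma-m_S}\le\min\{1,\;d_{out}^N\,e^{\gamma-m_{iy}}\},\qquad\omega_{iy}=\frac{q_{iy}m_{iy}}\gamma .$$
The sum $\sum q_{iy}m_{iy}$ equals $\gamma$ plus the entropy of that distribution. Therefore
$$1\le\sum\omega_{iy}\le1+O(1/\gamma),\qquad\omega_{iy}=O(1/\gamma)\ \text{ whenever }m_{iy}\ge2\gamma.\tag{6}$$
If $\xi^{iy}\in\partial m_{iy}$ are the subgradients used by the flow, then
$$\xi=(\xi_\theta,\xi_1,\dots,\xi_J)=\frac1\gamma\sum q_{iy}\,\xi^{iy}=\sum\omega_{iy}\frac{\xi^{iy}}{m_{iy}}.\tag{7}$$

**Rank and trace.** The margin $m_{iy}$ depends on $M_j$ only through $M_ja$, where $a$ is the input of stage $j$ on sample $i$. Thus $\xi_j^{iy}=ba^T$, with $|b|$ bounded by the local Lipschitz constant of the margin as a function of $M_ja$. If $\phi_j,\dots,\phi_J$ are homogeneous, Euler's identity gives $\langle\xi_j^{iy},M_j\rangle=m_{iy}$. Both statements hold at points of differentiability, and they pass to limits and convex combinations, hence to all Clarke subgradients.

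It follows that $\operatorname{Rank}\xi_j\le N$. If $\phi_J(a)=Ra$, then in the last stage $b=R^T(e_{y_i}-e_y)$, so $\operatorname{Rank}\xi_J\le d_{out}-1$. In the homogeneous case $\operatorname{Tr}(\xi_jM_j^T)=\sum\omega_{iy}$, and (6) gives the unit trace.

**Isospectrality.** We have $G_{j,p}=M_{j,p\to1}^T(\xi_jM_j^T)M_{j,p\to1}^{-T}$, and Schur's inequality gives $g\ge|z|$. With the unit trace this yields $g\ge1/\sqrt w$. Moreover $\partial_pG_{j,p}=G_{j,p}W_{j,p}^T-W_{j,p}^TG_{j,p}$, so by Cauchy–Schwarz
$$\sup_p\|G_{j,p}\|_F\le g\,(1+2\|W\|).\tag{8}$$

**Volume.** The $k$-th exterior power of $M_{j,0\to p}$ solves a linear equation whose generator has a symmetric part with top eigenvalue $\sum_{n\le k}\lambda_n(W_{j,p})$. Hence
$$\sum_{n\le k}\Lambda_{j,n}\le\int_0^1\sum_{n\le k}\lambda_n(W_{j,p})\,dp,$$
with equality for $k=w$ by Liouville's formula. Since $\langle\mu_j,\Lambda_j\rangle\le\langle\mu_j^\downarrow,\Lambda_j\rangle$, summation by parts gives the first inequality in (1). The second is Cauchy–Schwarz.

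*Proof of Proposition 1.* Since $\mathcal L=\log(1+e^{-\gamma})$, we have $\dot\Theta=h\nabla\tilde L$ and $\dot\tau=hg^2$, where $h=\gamma/(1+e^\gamma)$. Thus
$$\tfrac d{dt}(\gamma+e^\gamma)=\gamma^2g^2\ge\gamma(t_0)^2/w,$$
and $\gamma\ge\log t-O(1)$.

The map $t\mapsto\tau$ is locally absolutely continuous with a locally Lipschitz inverse, so we may use $\tau$ as time. Let $\rho$ be $\|\Theta(t_0)\|$ plus the length travelled since $t_0$. Then
$$\|\Theta\|\le\rho,\qquad\frac{d\rho}{d\tau}=\frac1g\le\sqrt w,\tag{9}$$
which gives $\|\Theta\|=O(\tau)$.

Since $\|M_{j,p\to q}\|\le e^{\|W\|}$, polynomial growth gives $\tau\le\log m_{iy}=O(1+\|\Theta\|)$. It also gives $g\le\gamma^{O(1)}$ at large times. Integrating the identity above yields $e^\gamma\le t\,\gamma^{O(1)}$. Hence $\gamma=\log t+O(\log\log t)$. $\square$

### A.3 The Finite List

*Proof of Proposition 2.* We find coordinates in which the singular values and the margins are monomials, and then differentiate in the coordinates that are small.

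**Step 1: charts.** Consider a point $(\theta,M)$ with invertible $M_j$ and $m_{\min}=\min m_{iy}\ge1$. Choose decompositions $M_j=U_j\operatorname{diag}(s_j)V_j^T$, with $U_j,V_j$ orthogonal and $s_{j,1}\ge\dots\ge s_{j,w}>0$. Record the entries of $U_j$ and $V_j$, the numbers $\hat\theta_a=\theta_a/\sqrt{1+\theta_a^2}$, and the positive numbers
$$\frac{s_{j,n}}{1+s_{j,n}},\qquad\frac1{1+s_{j,n}},\qquad\frac{s_{j,n+1}}{s_{j,n}},\qquad\frac1{m_{\min}},\qquad\frac{m_{\min}}{m_{iy}}.\tag{10}$$
These records form a bounded semi-algebraic set $X\subset\mathbb R^d$, and $(\theta,M)$ is a smooth function of its record.

Cut $X$ into pieces according to the part of the chain rule partition that contains $(\theta,M)$. Choose finitely many non-zero polynomials, including all the coordinates of $\mathbb R^d$, whose signs determine membership in each piece. Apply resolution of singularities to these polynomials and the closure of $X$. The resulting charts $\pi$ depend only on the blocks and the data.

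**Step 2: small variables.** Fix a large time with $g\le\tau$. By (8) and Proposition 1,
$$\sup_p\|G_{j,p}\|_F=O(\tau^2),\qquad|\theta|=O(\tau),\qquad|\xi_\theta|\le\tau.\tag{11}$$
Write the current record as $\pi(\zeta)$. Put $D=4w+2$ and
$$I=\{l:\ 0<|\zeta_l|\le\tau^{-D}\}.$$

For $l\in I$, consider the curve that replaces $\zeta_l$ by $e^{-r}\zeta_l$, for $r$ in an open interval containing $[0,\infty)$. No polynomial of our family changes sign along it, so its image stays in one piece of $X$. Let $\delta_l$ denote the derivative along this curve at $r=0$. It acts as $-\zeta_l\partial_{\zeta_l}$, so it is $O(\tau^{-D})$ on any fixed analytic function. Hence
$$\delta_lU_j,\ \delta_lV_j=O(\tau^{-D}),\qquad\delta_l\theta_a=(1+\theta_a^2)^{3/2}\,\delta_l\hat\theta_a=O(\tau^{3-D}).\tag{12}$$

Each coordinate in (10) is a monomial times a unit. Being positive, it involves no variable that vanishes at $\zeta$. Let $F$ be one of these coordinates, a singular value, a margin or $m_{\min}$. Then $F$ is a quotient of products of such coordinates. Along our curves it therefore equals $\prod_{\zeta_l\ne0}|\zeta_l|^{-E_l(F)}$ times an analytic function that is positive on the cube, where the $E_l(F)$ are integers determined by the chart. With $c_l=-\log|\zeta_l|$,
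$$\log F=\sum_{l\in I}E_l(F)\,c_l+O(\log\tau),\qquad\delta_l\log F=E_l(F)+O(\tau^{-D})\quad(l\in I).\tag{13}$$

The integer $E_l(F)$ is the limit of $r^{-1}\log F$ along the $l$-th curve, so it is additive over products. If $F$ is one of the coordinates (10) and $E_l(F)\ne0$ for some $l\in I$, then $\zeta_l$ divides $F$, and $F=O(\tau^{-D})$.

Set $v_l=(E_l(s_{j,n}))_{j,n}\in\mathbb Z^{J\times w}$ and $b_l=E_l(m_{\min})$.

**Step 3: a linear system.** Let $l\in I$. If $E_l(m_{iy})\ne b_l$, then $m_{\min}/m_{iy}=O(\tau^{-D})$, and $\omega_{iy}=O(e^{-\tau})$ by (6). The curve stays in one piece, so (5) applies at $r=0$. With (6), (7) and (13) we obtain
$$\langle\xi,\delta_l(\theta,M)\rangle=\sum\omega_{iy}\,\delta_l\log m_{iy}=b_l+O(\tau^{-D}).$$

We compute the left side a second way. Let $\Gamma_j=U_j^TG_{j,1}U_j$, and let $\nu_j$ be its diagonal. Since $G_{j,1}=\xi_jM_j^T$ and $G_{j,0}=M_j^T\xi_j$, differentiating the singular value decomposition gives
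$$\langle\xi_j,\delta_lM_j\rangle=\langle G_{j,1},(\delta_lU_j)U_j^T\rangle+\langle\nu_j,\delta_l\Lambda_j\rangle+\langle G_{j,0},V_j(\delta_lV_j)^T\rangle .$$
Using (11), (12) and (13), we conclude that
$$\langle\nu,v_l\rangle=b_l+O(\tau^{-2})\qquad(l\in I).\tag{14}$$

Only finitely many linear systems $\{\langle\mu,v_l\rangle=b_l,\ l\in I\}$ can arise, one for each chart and each set $I$. An inconsistent system has a residual bounded away from zero, so by (14) the current one is consistent for large $\tau$. Let $\mu$ be its unique solution in the span of the $v_l$, $l\in I$. This solution is rational.

Let $\mathcal M$ be the finite set of these solutions over all consistent systems. By (13),
$$\tau\le\log m_{\min}=\sum_{l\in I}c_l\langle\mu,v_l\rangle+O(\log\tau)=\langle\mu,\Lambda\rangle+O(\log\tau),$$
which is (2). Since $\mu$ lies in the span of the $v_l$, (14) also gives $\langle\nu,\mu\rangle=|\mu|^2+O(\tau^{-2})$.

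**Step 4: from diagonals to eigenvalues.** In stage $j$, split the indices $1,\dots,w$ into consecutive groups, cutting between $n$ and $n+1$ whenever some $v_l$, $l\in I$, has different entries there. Then $\mu_j$ is constant on each group, and $s_{j,n+1}/s_{j,n}=O(\tau^{-D})$ at each cut. For $n<n'$ in different groups,
$$(\Gamma_j)_{nn'}=\frac{s_{j,n'}}{s_{j,n}}\,(V_j^TG_{j,0}V_j)_{nn'}=O(\tau^{2-D}).$$

Setting these entries to zero leaves a block triangular matrix. By the Ostrowski–Elsner bound, this moves the eigenvalues by $O(\tau^{2-D/w})=O(\tau^{-2})$. The eigenvalues $z_j$ of $\Gamma_j$ can therefore be ordered so that their sum over each group equals that of $\nu_j$, up to $O(\tau^{-2})$. Hence
$$\langle\operatorname{Re}z,\mu\rangle=\langle\nu,\mu\rangle+O(\tau^{-2})=|\mu|^2+O(\tau^{-2}),$$
and (4) gives (3). $\square$

### A.4 Convergence

*Proof of Theorem 3.* We use $\tau$ as time, and the length $\rho$ from (9).

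**Step 1: selecting a level.** Let $\mathcal C=\{|\mu|:\mu\in\mathcal M\}$. For $c\in\mathcal C$ put
$$F_c(\tau)=\tau-c\rho-C_0\log\tau .$$
By (1) and (2), any $\mu$ supplied by Proposition 2 satisfies $F_{|\mu|}(\tau)\le0$.

At almost every large $\tau$ with $F_c(\tau)>0$, we therefore have either $g>\tau$, or (3) with some $|\mu|>c$. Since $\mathcal C$ is finite, in both cases $g$ exceeds $c$ by a fixed amount, and
$$F_c'=1-\frac cg-\frac{C_0}\tau>0 .$$
So once $F_c$ is positive at a large time, it stays positive. Each $F_c$ is thus either eventually positive or eventually non-positive.

For $c=\max\mathcal C$, the first alternative would force $g>\tau$ at almost all large times. This would give $\rho=O(\log\tau)$, contradicting Proposition 1. From now on, let $c$ be the smallest element of $\mathcal C$ for which $F_c$ is eventually non-positive. Clearly $c>0$.

For each smaller level $c'$, the function $F_{c'}$ is eventually positive. So at large times Proposition 2 only supplies vectors with $|\mu|\ge c$, and (3) gives $1-c/g\ge-O(\tau^{-2})$ almost everywhere. On the other hand,
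$$\int^\tau\Big(1-\frac cg\Big)=\tau-c\rho+O(1)\le C_0\log\tau+O(1).$$
Consequently, for large $\tau\le\tau'$,
$$\int^\tau\Big|1-\frac cg\Big|=O(\log\tau),\qquad\rho(\tau)\le\frac\tau c+O(1),\qquad\rho(\tau')-\rho(\tau)\le\frac{\tau'-\tau}c+O(1).\tag{15}$$

**Step 2: the norm.** Choose $\eta>0$ such that $\mathcal C$ has no element in $(c,c+2\eta]$. Call a large time *good* if Proposition 2 applies and $g\le c+\eta$. At a good time, (3) forces $|\mu|=c$. Then (1) and (2) give $\|W\|\ge\tau/c-O(\log\tau)$.

By (15), the times up to $\tau$ that are not good have measure $O(\log\tau)$. Every large time is therefore within $O(\log\tau)$ of a good one. Since $\Theta$ is Lipschitz in $\tau$ by (9), at all large times
$$\frac\tau c-O(\log\tau)\le\|W\|\le\|\Theta\|\le\rho\le\frac\tau c+O(1).\tag{16}$$

**Step 3: convergence.** By (16), the trajectory is barely longer than a straight segment. Let $2\tau\le\tau'\le4\tau$, and put $a=\Theta(\tau)$ and $b=\Theta(\tau')-\Theta(\tau)$. By (15) and (16),
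$$\frac{\tau(\tau'-\tau)}{\tau'}\Big\|\frac a\tau-\frac b{\tau'-\tau}\Big\|^2=\frac{\|a\|^2}\tau+\frac{\|b\|^2}{\tau'-\tau}-\frac{\|a+b\|^2}{\tau'}=O(\log\tau).$$
The point $\Theta(\tau')/\tau'$ is a convex combination of $a/\tau$ and $b/(\tau'-\tau)$. It is therefore within $O(\varepsilon(\tau))$ of $\Theta(\tau)/\tau$.

Any $\tau'\ge2\tau$ can be reached from $\tau$ by steps with ratios in $[2,4]$, and the errors sum to $O(\varepsilon(\tau))$. Hence $\Theta/\tau$ converges at rate $O(\varepsilon)$. By (16), the limit has the form $(0,\bar W)$ with $\|\bar W\|=1/c$. This proves item 1.

**Step 4: the limit.** By (15), there is a sequence of good times tending to infinity along which $g\to c$. Passing to a subsequence, the same $\mu$ is supplied at all of them. Divide (2) by $\tau$, apply (1) and pass to the limit:
$$1\le\sum_j\int_0^1\langle\mu_j^\downarrow,\lambda(\bar W_{j,p})\rangle\,dp\le|\mu|\,\Big\|\frac{\bar W+\bar W^T}2\Big\|\le|\mu|\,\|\bar W\|=1 .$$
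Equality in the third inequality makes $\bar W_{j,p}$ symmetric for almost every $p$. Equality in the second, which is Cauchy–Schwarz, gives $\lambda(\bar W_{j,p})=\mu_j^\downarrow/|\mu|^2$. This proves item 2.

Along the same sequence, (3) gives $z\to\mu$. The vector $z_j$ has at most $\operatorname{Rank}\xi_j$ non-zero entries, so the rank bounds of Appendix A.2 pass to $\mu_j$. In the homogeneous case, the unit trace gives $\sum_n\mu_{j,n}=1$. Hence $\operatorname{Tr}\bar W_{j,p}=|\mu|^{-2}=\|\bar W\|^2$. This proves item 3.

**Step 5: alignment.** Let $v=d\Theta/d\rho=-\nabla\mathcal L/\|\nabla\mathcal L\|$ and $\bar v=c\,(0,\bar W)$. Expanding $\|\Theta-\frac\tau c\bar v\|^2=O(\tau\log\tau)$ and using (16) gives $\langle\Theta,\bar v\rangle\ge\tau/c-O(\log\tau)$. Thus
$$\frac12\int\|v-\bar v\|^2d\rho=\rho-\langle\Theta,\bar v\rangle+O(1)=O(\log\tau).$$
Since $d\tau=c\,d\rho+(1-c/g)\,d\tau$ and $\|v-\bar v\|\le2$, item 4 follows from (15). $\square$

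### A.5 Bottleneck

*Proof of Theorem 4.* Apply Theorem 3 with the explicit set $\mathcal M$ of Proposition 2. Then $|\mu|^2=1/k$, so $P_p=\bar W_p$ is symmetric, with $k$ eigenvalues equal to one and the others zero. The first two estimates are item 1.

For the third, put $X_p=W_p/\tau$. Then
$$-\frac2\tau\mathcal H_p-k=\|I-P_p\|_F^2-\|I-X_p\|_F^2 ,$$
and the integral of its absolute value is $O(\varepsilon)$ by Cauchy–Schwarz.

The last claim is trivial if $k=w$. Otherwise (1) gives
$$(k+1)\Lambda_{k+1}\le\int_0^1\sum_{n\le k+1}\lambda_n(W_p)\,dp=(k+O(\varepsilon))\,\tau .$$
By polynomial growth, $|f-f^{(k)}|\le\tau^{O(1)}e^{\Lambda_{k+1}}$ on $\Omega$. Divide by $\gamma=e^\tau$ and use $\gamma\sim\log t$. $\square$

*Proof of Proposition 5.* Fix a stage and drop its index. We have $\partial_pu_p=(I-u_pu_p^T)W_pu_p$, so $|\partial_pu_p|^2=\langle W_pu_p,\partial_pu_p\rangle$.

Given $\eta>0$, choose a $C^1$ field $S_p$ of symmetric matrices within $\eta$ of $\bar W$ in $L^2$. The identity
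$$2\langle S_pu_p,\partial_pu_p\rangle=\partial_p(u_p^TS_pu_p)-u_p^T(\partial_pS_p)u_p$$
shows that $\int_0^1\langle S_pu_p,\partial_pu_p\rangle\,dp\le C_S$, for a constant depending only on $S$. Therefore
$$\int_0^1|\partial_pu_p|^2dp\le\tau C_S+\|W-\tau S\|\,\|W\|\le\big(\eta\|\bar W\|+o(1)\big)\tau^2 ,$$
uniformly in the input. As $\eta$ is arbitrary, the first claim follows.

Now let $J=1$ and take a training sample. Its margins are at least $e^\tau$, so polynomial growth gives $|\alpha_1|\ge e^\tau\tau^{-O(1)}$ and $|\alpha_0|\le\tau^{O(1)}$. Hence
$$\int_0^1u_p^TW_pu_p\,dp=\log\frac{|\alpha_1|}{|\alpha_0|}\ge\tau-O(\log\tau).$$
By Theorem 4, $\int_0^1|P_pu_p|^2dp\ge1-O(\varepsilon)$, which is the second claim. The third follows from
$$\frac{|\partial_p\bar\alpha_p|}{\tau|\bar\alpha_p|}=\Big|\frac{W_p}\tau u_p-u_p\Big|\le\Big\|\frac{W_p}\tau-P_p\Big\|_F+|u_p-P_pu_p|.\qquad\square$$

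### A.6 Examples

*Proof of Proposition 6.* In both examples the loss is smooth near the trajectory we exhibit, so this trajectory is the unique gradient flow from $W=0$.

(1) Take $w=N=d_{out}$, $x_i=e_i$, $y_i=i$, and let both blocks be the identity. Put $P=I-\frac1w\mathbf 1\mathbf 1^T$. At $W_p=aP$, every margin equals $m=e^a$, and
$$-\nabla_{W_p}\mathcal L=\frac{wm}{e^m+w-1}P .$$
The flow keeps this form and $a\to\infty$, so $k=w-1$.

Let $P'$ be the projection of rank two with entries $\frac2w\cos\frac{2\pi(i-y)}w$. At $W_p=aP'$ the margins are
$$1+\frac2w(e^a-1)\Big(1-\cos\frac{2\pi(i-y)}w\Big).$$
These weights have $\tilde L=a+O(1)$ and $\|W\|^2=2a^2$.

(2) Take $w=3$, with inputs $e_1,e_2$ in the first class and $e_3$ in the second. Define the homogeneous ReLU network
$$T_n(a)=\Big[a_n-2\Big[2\sum_{n'\ne n}|a_{n'}|-a_n\Big]_+\Big]_+,\qquad n=1,2,3 .$$
Near the open ray through $e_n$, we have $T_n(a)=a_n$ and the other two components vanish. Let $\phi_0$ be the identity, $\phi_1=(T_1+T_2,\,T_3,\,0)$ and $\phi_2=(T_1,T_2)$. Near positive diagonal matrices, the three margins are
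$$(M_2)_{11}(M_1)_{11},\qquad(M_2)_{11}(M_1)_{22},\qquad(M_2)_{22}(M_1)_{33}.$$

The flow is therefore $W_{1,p}=\operatorname{diag}(a,a,b)$ and $W_{2,p}=\operatorname{diag}(2a,b,0)$, where
$$\dot a=\psi(e^{3a}),\qquad\dot b=\psi(e^{2b}),\qquad\psi(m)=\frac m{1+e^m}.$$
Integrating these two scalar equations gives $e^{3a}\sim\log t$ and $e^{2b}\sim\log t$. Hence $a/\tilde L\to\frac13$ and $b/\tilde L\to\frac12$. $\square$
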